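# Variational Convexity and Curvature

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a lower semicontinuous function on a finite-dimensional Riemannian manifold, local $s$-monotonicity of the subdifferential at a regular subgradient is shown to be equivalent to uniform quadratic growth at the same level $s$, and to imply variational convexity at every lower level. Variational convexity at level $s$ itself always follows for the zero subgradient exactly when the sectional curvature is nonpositive, and for all subgradients exactly when the manifold is flat. On Hadamard manifolds, including $\mathbb R^n$, the case of level zero and subgradient zero is made quantitative. Under a suitable lower bound on the function, the dual neighborhood and the truncation level need no reduction, and the best primal radius is determined.

**Keywords:** *variational convexity, prox-regularity, local subdifferential monotonicity, uniform quadratic growth, sectional curvature, Lipschitz envelopes*

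## 1 Introduction and statement of results

Variational convexity, introduced by Rockafellar [9], allows a nonconvex function to be replaced by a convex one near a point of its subdifferential graph. In [10, Theorem 1] he tied it to the prox-regularity of [8] through a level $s\in\mathbb R$. At a regular subgradient of a function on $\mathbb R^n$, variational $s$-convexity, uniform quadratic growth and local $s$-monotonicity are equivalent, with no loss in $s$.

That theorem does not say how far the neighborhoods must shrink in passing from one property to another. Its proof also depends on linear structure, since it begins by subtracting a linear function and a multiple of $|x|^2$. On a curved space these subtractions disturb the level. Here we determine how much of the equivalence survives curvature, and we settle the size of the neighborhoods in the basic case.

Let $M$ be a smooth finite-dimensional Riemannian manifold with distance $d$, open balls $B(x,a)$ and curvature tensor $R$. Call an open ball $X$ with compact closure *convex* if any $x,y\in X$ are joined by a unique minimizing geodesic $\gamma:[0,1]\to M$, this geodesic lies in $X$, and $\log_xy:=\gamma'(0)$ is smooth in $(x,y)$. All sufficiently small balls about a point are convex. So are all balls in a *Hadamard manifold*, meaning a complete, simply connected manifold of nonpositive sectional curvature.

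Let $f:M\to(-\infty,\infty]$ be proper and lower semicontinuous (lsc). At a point $x$ where $f$ is finite, $v\in T_xM$ is a *regular* subgradient, $v\in\widehat\partial f(x)$, if
$$f(y)\ge f(x)+\langle v,\log_xy\rangle+o(d(x,y)).$$
We have $v\in\partial f(x)$ if $(x,v)$ is a limit in $TM$ of pairs $(x^\nu,v^\nu)$ with $v^\nu\in\widehat\partial f(x^\nu)$ and $f(x^\nu)\to f(x)$. In charts these are the subgradients of [11].

Fix $\bar v\in\partial f(\bar x)$. A *window* $(X,\mathcal W,\rho)$ consists of a convex ball $X$ centered at $\bar x$, an open neighborhood $\mathcal W\subset TX$ of $(\bar x,\bar v)$, not necessarily a product, and a number $\rho>f(\bar x)$. Its *localization* is
$$G=\{(x,v)\in\mathcal W\mid v\in\partial f(x),\ f(x)<\rho\}.$$
The quadratic functions of the Euclidean theory are replaced by
$$q^s_{x,v}(y)=\langle v,\log_xy\rangle+\tfrac s2d(x,y)^2 .$$
We say that $f$ has *$s$-level uniform quadratic growth* at $\bar x$ for $\bar v$ if, for some window,
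$$f(y)\ge f(x)+q^s_{x,v}(y)\quad\text{for all }y\in X,\ (x,v)\in G. \tag{1.1}$$
Having this at some level is *prox-regularity*.

Two pairs $(x_0,v_0),(x_1,v_1)\in TX$ are *$s$-related* if $q^s_{x_0,v_0}(x_1)+q^s_{x_1,v_1}(x_0)\le0$. In terms of the geodesic $\gamma$ from $x_0$ to $x_1$, this says
$$\langle v_1,\gamma'(1)\rangle-\langle v_0,\gamma'(0)\rangle\ge s\,d(x_0,x_1)^2. \tag{1.2}$$
A set is *$s$-monotone* if any two of its elements are $s$-related. A function $\varphi$ is *$s$-convex* on $X$ if along all such geodesics
$$\varphi(\gamma(t))\le(1-t)\varphi(x_0)+t\varphi(x_1)-\tfrac s2t(1-t)d(x_0,x_1)^2,\qquad 0<t<1.$$
Finally, $f$ is *variationally $s$-convex* at $\bar x$ for $\bar v$ if there are a window and an lsc $s$-convex function $\widehat f:X\to(-\infty,\infty]$ with
$$\widehat f\le f\text{ on }X,\qquad \mathcal W\cap\operatorname{gph}\partial\widehat f=G,\qquad \widehat f(x)=f(x)\text{ for }(x,v)\in G. \tag{1.3}$$

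**Theorem 1** (equivalence on manifolds). *For $s\in\mathbb R$ and $\bar v\in\partial f(\bar x)$, consider these properties.*

(a) *$f$ is variationally $s$-convex at $\bar x$ for $\bar v$.*

(b) *$f$ has $s$-level uniform quadratic growth at $\bar x$ for $\bar v$.*

(c) *$\bar v$ is regular, and for some window $G$ is maximal among the $s$-monotone subsets of $\mathcal W$.*

(d) *$\bar v$ is regular, and for some window $G$ is $s$-monotone.*

*On every $M$ one has* (a)$\Rightarrow$(b)$\Leftrightarrow$(c)$\Leftrightarrow$(d), *and* (b) *implies variational $s'$-convexity for every $s'<s$. All four properties are equivalent if the sectional curvature is nonpositive near $\bar x$ and $\bar v$ extends to a parallel vector field near $\bar x$.*

The last hypothesis covers every $\bar v$ in $\mathbb R^n$, and it covers $\bar v=0$ in every Hadamard manifold. Some restriction of this kind is unavoidable.

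**Theorem 2** (curvature obstruction). *Let $s\in\mathbb R$ and $(\bar x,\bar v)\in TM$. Suppose that some sectional curvature at $\bar x$ is positive, or that $R(\bar v,e)e\ne0$ for some $e\in T_{\bar x}M$. Then there is a function $f$, Lipschitz near $\bar x$, that satisfies* (d) *but not* (a).

Together the two theorems identify the manifolds on which the full equivalence holds.

**Corollary** (exact range of the equivalence). *Fix $s\in\mathbb R$. Properties* (a)–(d) *are equivalent for all $f$ and $\bar x$ with $\bar v=0$ if and only if $M$ has nonpositive sectional curvature. They are equivalent for all $f$, $\bar x$ and $\bar v$ if and only if $M$ is flat. On every $M$, prox-regularity is equivalent to variational $s'$-convexity for some $s'$.*

The next result appears to be new even in $\mathbb R^n$. It makes no regularity assumption.

**Theorem 3** (best neighborhoods). *Let $M$ be a Hadamard manifold, $f(\bar x)=0$ and $0\in\partial f(\bar x)$. Let $a,b,\rho>0$ and $0\le\mu<ab$. Suppose that $f\ge-\mu$ on $B(\bar x,a)$ and that*
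$$\{(x,v)\in\operatorname{gph}\partial f\mid d(x,\bar x)<a,\ |v|<b,\ f(x)<\rho\} \tag{1.4}$$
*is $0$-monotone. Put*
$$r=\min\Big\{\frac{ab-\mu}{2b},\ \frac\rho b\Big\}.$$
*Then* (a), (b) *and* (c) *hold for $s=0$ and $\bar v=0$, all in the window $X=B(\bar x,r)$, $\mathcal W=\{(x,v)\in TX\mid |v|<b\}$ with the same $\rho$. One can take*
$$\widehat f(z)=\inf_{y\in B(\bar x,a)}\{f(y)+b\,d(y,z)\}.$$
*For every choice of $M,\bar x,a,b,\rho,\mu$, there is such an $f$ for which* (a) *and* (b) *fail in this window whenever $r$ is increased.*

If $0$ is a regular subgradient, then $\mu$ can be taken to be $o(a)$, so the bound holds for small $a$. It cannot be relaxed to $\mu=ab$, as the function $\min\{x,0\}$ from [10, Theorem 2] shows with $b=1$. In $\mathbb R^n$, Theorem 3 applies to any $s$ and $\bar v$ after $f(\bar x)+q^s_{\bar x,\bar v}$ is subtracted.

Property (c) differs in one important way from the maximality conditions in [10, Theorem 1], which are stated without regularity. Regularity is in fact needed there already in $\mathbb R^2$, as an example below verifies. We therefore retain it, as in [9]; it is also a standing assumption in [7, Proposition 2.2]. Our proofs do not use the theorem of [10].

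Extensions of the theory to infinite-dimensional linear spaces are given in [4]. On manifolds, Hosseini and Pouryayevali [3] characterized prox-regular sets by hypomonotonicity, and Zhou, Ding and Zhang [14] treated variational sufficiency by pulling problems back to a tangent space. The closest Riemannian work is that of Shi and Chao [12]. They prove the equivalence of Riemannian forms of tilt stability, variational strong convexity, quadratic growth and strong monotonicity, which is the regime of positive levels at a minimizer. Our concern is the exact level, of either sign and at any subgradient. Theorem 2 shows that for the geodesic notions above the level can be lost even when $s>0$ and $\bar v=0$.

Several tools have antecedents. The penalization in Lemma 1 is in the tradition of approximate mean value theorems [13], [2], and Lemma 2 uses Minty's parameterization. The function in Theorem 3 is a Pasch–Hausdorff envelope [11, 9.11]. Azagra and Ferrera [1] studied inf-convolutions of convex functions in nonpositive curvature; here the function being convolved is not convex. The Jacobi field argument for Theorem 2 adapts the key lemma of Lytchak and Petrunin [5] on tangent cones of convex sets.

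## 2 Proving the results

We begin with some standard facts on a convex ball $X$. Call $v$ an *$s$-support* of $\varphi$ at $x$ if $\varphi(x)$ is finite and $\varphi\ge\varphi(x)+q^s_{x,v}$ on $X$. Every $s$-support is a regular subgradient.

If $\varphi$ is lsc and $s$-convex, every subgradient is an $s$-support. For regular subgradients this follows by letting $t\downarrow0$ in the definition of $s$-convexity, and for the others by taking limits. In particular $\operatorname{gph}\partial\varphi$ is $s$-monotone, and (a)$\Rightarrow$(b).

Conversely, a function with an $s$-support at every point is $s$-convex: evaluate the support inequality at $\gamma(t)$ at the two endpoints, and average. For a Lipschitz function it suffices to have $s$-supports at the points of differentiability, because these points are dense and the supports are bounded.

When the sectional curvature is nonpositive on $X$, the Hessian and Rauch comparison theorems [6] give, for every $x\in X$,
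$$\tfrac12d(x,\cdot)^2\text{ is $1$-convex on }X,\qquad \log_x\text{ is $1$-Lipschitz on }X. \tag{2.1}$$

The counterexamples come first.

**Why regularity is kept in (c).** In $\mathbb R^2$, choose open squares $D_j$ with diagonals parallel to the axes, pairwise disjoint closures, diameters tending to $0$, and dense union $\Omega$. They can be chosen inductively along a dense sequence of points. Let $f(x)=x_1$ off $\Omega$, and let $f$ equal $\sup\{y_1\mid y\in D_j\}$ on $D_j$. Then $f$ is lsc and locally bounded.

Every neighborhood of a point $x\notin\Omega$ meets infinitely many squares. Otherwise a small disk about $x$ would be covered by finitely many disjoint closed squares, hence by one, forcing $x\in\Omega$. Thus $x$ is a limit of points of $\Omega$ whose values tend to $f(x)$, and $0\in\partial f(x)$ for every $x\in\mathbb R^2$.

For $x\notin\Omega$ there are a unit vector $e$ with $e_1\le-1/\sqrt2$ and numbers $t_k\downarrow0$ with $x+t_ke\notin\Omega$. Indeed, if $e=(-1,0)$ fails, then $x$ lies on the boundary of a square and is not its leftmost vertex, so we can follow an edge. Consequently every regular subgradient at $x$ has norm at least $1/\sqrt2$.

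For $\mathcal W=X\times\{|v|<\frac12\}$ and large $\rho$, the localization is therefore $X\times\{0\}$, which is maximal $0$-monotone in $\mathcal W$. Yet at $\bar x\notin\Omega$ the subgradient $0$ is not regular, so (a) and (b) fail.

**Proof of Theorem 2.** Suppose that (d) implies (a) for every function Lipschitz near $\bar x$. Fix a unit vector $e\in T_{\bar x}M$, put $N=e^\perp$, and write $\bar v=\alpha e+n$ with $n\in N$. We will show that the symmetric operator $R_0=R(\cdot,e)e$ on $N$ has no positive eigenvalue and that $R_0n=0$. Since $e$ is arbitrary, this proves the theorem.

Let $\gamma(t)=\exp_{\bar x}te$, and identify the normal spaces along $\gamma$ with $N$ by parallel transport. In the Fermi coordinates $(t,y)\mapsto\exp_{\gamma(t)}y$, $y\in N$, define for $\varepsilon>0$
$$h=\alpha t+\tfrac s2t^2+\langle n,y\rangle,\qquad f=h+\varepsilon|y|$$
on a small closed ball about $\bar x$. Put $f=\infty$ elsewhere.

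Near $\bar x$ and off $\gamma$, the function $f$ is smooth with $|\nabla f-\nabla h|=\varepsilon$, because $|y|$ is the distance to $\gamma$. On $\gamma$ all subgradients are regular, and
$$\partial f(\gamma(t))=\{(\alpha+st)\gamma'(t)+n+w\mid w\in N,\ |w|\le\varepsilon\}.$$
The localization to $|v-\nabla h(x)|<\varepsilon$ thus lies over $\gamma$ and satisfies (1.2) with equality. So (d) holds, and there is an $s$-convex $\widehat f$ satisfying (1.3).

Being lsc and at most $f$, the function $\widehat f$ is bounded near $\bar x$. Its $s$-convexity along geodesics then makes it Lipschitz near $\bar x$. By (1.3) there are $\tau,\delta>0$ such that, for $|t|\le\tau$, we have $\widehat f(\gamma(t))=\alpha t+\frac s2t^2$ and the displayed vectors with $|w|\le\delta$ are subgradients of $\widehat f$.

Let $D_t(\xi)$ be the one-sided directional derivative of $\widehat f$ at $\gamma(t)$ in the direction $\xi\in N$. It is positively homogeneous and, for $\tau$ small, Lipschitz in $\xi$ uniformly in $t$. The subgradients just found and the inequality $\widehat f\le f$ give
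$$\langle n,\xi\rangle+\delta|\xi|\le D_t(\xi)\le\langle n,\xi\rangle+\varepsilon|\xi|. \tag{2.2}$$

Let $J$ be a normal Jacobi field along $\gamma$, generated by geodesics $c_\sigma$ with $c_0=\gamma$. Normality gives $|c_\sigma'|^2=1+O(\sigma^2)$. For small $\sigma>0$ the functions
$$t\mapsto\sigma^{-1}\big[\widehat f(c_\sigma(t))-\tfrac s2|c_\sigma'|^2t^2-\alpha t\big]$$
are convex on $[-\tau,\tau]$, and they converge to $D_t(J(t))$ as $\sigma\downarrow0$. Hence
$$t\mapsto D_t(J(t))\ \text{ is convex.} \tag{2.3}$$

For $t_1<t_2$ in $(-\tau/3,\tau/3)$, put $\Delta=t_2-t_1$. Choose $J$ with $J(t_1-\Delta)=0$ and $J'(t_1-\Delta)=\xi$. Then $J(t_1)=\Delta\xi+O(\Delta^3)$ and $J(t_2)=2\Delta\xi+O(\Delta^3)$, so (2.3) yields
$$D_{t_1}(\xi)\le D_{t_2}(\xi)+O(\Delta^2).$$
Reversing time gives the same inequality with $t_1$ and $t_2$ interchanged. Therefore $D_t=D_0$ on $(-\tau/3,\tau/3)$.

Now let $R_0\xi=\kappa\xi$ with $|\xi|=1$, and choose $J(0)=\xi$, $J'(0)=0$. Then $J(t)=(1-\kappa t^2/2)\xi+O(|t|^3)$. Applying (2.3) at $-t,0,t$ gives $\kappa D_0(\xi)\le0$. Likewise $\kappa D_0(-\xi)\le0$.

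By (2.2), $D_0(\xi)+D_0(-\xi)\ge2\delta$, so $\kappa\le0$. If $\kappa<0$, then $D_0(\pm\xi)\ge0$, and (2.2) gives $|\langle n,\xi\rangle|\le\varepsilon$. As $\varepsilon$ is arbitrary, $n$ is orthogonal to every eigenvector with nonzero eigenvalue. Thus $R_0n=0$. $\square$

**Proof of Theorem 1, from (d) to (b).** The main step is a Euclidean statement that compares subgradients with the origin only. This allows it to be used in normal coordinates about each point separately.

**Lemma 1.** *Let $a,b>0$, and let $g$ be an lsc function on the Euclidean ball $\{|\xi|\le a\}$ with $g(0)=0$ and $g\ge-ab/2$. Suppose that $\langle w,\xi\rangle\ge0$ whenever $|\xi|<a$, $g(\xi)<0$, $w\in\widehat\partial g(\xi)$ and $|w|<b$. Then $g(\xi)\ge0$ for $|\xi|<a/2$.*

*Proof.* Suppose $g(z)<0$ with $|z|<a/2$. Put $\eta=a/2-|z|$ and
$$k(u)=b\big(\sqrt{|u|^2+\eta^2}-\eta\big).$$
Choose $0<\varepsilon<-g(z)$, and let $(y,t)$ minimize
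$$g(y)+k(tz-y)+\varepsilon t\qquad\text{over } |y|\le a,\ 0\le t\le1.$$
Testing with $(z,1)$ shows that the minimum is negative. Hence $g(y)<0$ and $k(tz-y)<ab/2$. The latter gives $|tz-y|<a/2+\eta$, so $|y|<a$.

The vector $w=\nabla k(tz-y)$ belongs to $\widehat\partial g(y)$ and has $|w|<b$, so $\langle w,y\rangle\ge0$. Also $w=c(tz-y)$ with $c>0$. If $t>0$, then
$$t\langle w,z\rangle=\langle w,y\rangle+c|tz-y|^2\ge0.$$
The derivative $\langle w,z\rangle+\varepsilon$ of the objective in $t$ is then positive, contradicting minimality. If $t=0$, then $-c|y|^2\ge0$, so $y=0$, contradicting $g(y)<0$. $\square$

Let $(X,\mathcal W,\rho)$ be the window in (d). For $(x,v)$ near $(\bar x,\bar v)$ and small $\xi,w\in T_xM$, put
$$y=\exp_x\xi,\qquad A=(d\exp_x)_\xi,\qquad u=(A^*)^{-1}(v+s\xi+w).$$
By continuity there are $b>0$ and a neighborhood $\mathcal W_1\subset\mathcal W$ of $(\bar x,\bar v)$ with the following property. For $(x,v)\in\mathcal W_1$ and $|\xi|,|w|\le b$, these quantities are defined, $\xi=\log_xy$, and $(y,u)\in\mathcal W$.

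Let $h(y)=f(\bar x)+\langle\bar v,\log_{\bar x}y\rangle$. Because $\bar v$ is regular, we can choose $a\in(0,b]$ so small that $X'=B(\bar x,a/4)$ is convex, $B(\bar x,2a)\subset X$, and
$$f\ge h-\frac{ab}8\ \text{ on }B(\bar x,2a),\qquad \frac{|s|a^2}2\le\frac{ab}8,\qquad(|\bar v|+1)a+\frac{ab}4<\rho-f(\bar x).$$
The expression $h(\exp_x\xi)-\langle v,\xi\rangle$ equals $f(\bar x)$ when $(x,v)=(\bar x,\bar v)$. So there is an open neighborhood $\mathcal W'\subset\mathcal W_1\cap TX'$ of $(\bar x,\bar v)$ on which $|v|\le|\bar v|+1$ and this expression is at least $f(\bar x)-ab/8$ for all $|\xi|\le a$.

Set $\rho'=f(\bar x)+ab/8$, take $(x,v)$ in the localization of $(X',\mathcal W',\rho')$, and define
$$g(\xi)=f(\exp_x\xi)-f(x)-\langle v,\xi\rangle-\tfrac s2|\xi|^2,\qquad|\xi|\le a.$$
Our choices give $g\ge-ab/2$. They also give $f(y)<\rho$ whenever $g(\xi)<0$.

If in addition $|\xi|<a$, $w\in\widehat\partial g(\xi)$ and $|w|<b$, then $u\in\widehat\partial f(y)$, so $(y,u)\in G$. Inequality (1.2) for $(x,v)$ and $(y,u)$ reads
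$$\langle u,A\xi\rangle-\langle v,\xi\rangle\ge s|\xi|^2,$$
which is exactly $\langle w,\xi\rangle\ge0$. Lemma 1 gives $g\ge0$ for $|\xi|<a/2$. Any two points of $X'$ are less than $a/2$ apart, so (1.1) holds in the new window.

**From (b) to (c), and to lower levels of (a).** Property (b) makes $\bar v$ regular. Adding two instances of (1.1) shows that $G$ is $s$-monotone. Maximality is supplied by the next lemma with $\sigma=s$, and (c)$\Rightarrow$(d) is trivial.

**Lemma 2.** *Suppose* (1.1) *holds in $(X,\mathcal W,\rho)$, and let $\sigma\in\mathbb R$. There is an open neighborhood $\mathcal W'\subset\mathcal W$ of $(\bar x,\bar v)$ such that every element of $\mathcal W'$ that is $\sigma$-related to all elements of $G\cap\mathcal W'$ belongs to $G$.*

*Proof.* Shrink $X$ so that $\frac12d(\cdot,z)^2$ is $\frac12$-convex on $X$ for all $z\in X$. Take a ball $B$ about $\bar x$ with $\operatorname{cl}B\subset X$. Choose $\lambda>0$ so small that $1/(2\lambda)>\max\{|s|,|\sigma|\}$ and $\lambda\bar v=\log_{\bar x}\bar z$ for some $\bar z\in B$.

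The function $p_z=d(\cdot,z)^2/(2\lambda)$ is $1/(2\lambda)$-convex, with $\nabla p_z(y)=-\lambda^{-1}\log_yz$. In particular $\nabla p_{\bar z}(\bar x)=-\bar v$. By (1.1), $\bar x$ is the unique minimizer of $f+p_{\bar z}$ on $\operatorname{cl}B$.

As $z\to\bar z$ we have $p_z\to p_{\bar z}$ uniformly. Compactness and lower semicontinuity then show that any minimizers $y_z$ of $f+p_z$ on $\operatorname{cl}B$ satisfy $y_z\to\bar x$ and $f(y_z)\to f(\bar x)$. So for $z$ in an open neighborhood $O\subset B$ of $\bar z$, the pair $(y_z,w_z)$ with $w_z=\lambda^{-1}\log_{y_z}z$ belongs to $G$. Put
$$\mathcal W'=\mathcal W\cap\{(x,\lambda^{-1}\log_xz)\mid x\in X,\ z\in O\}.$$
This is an open set containing $(\bar x,\bar v)$ and all the pairs $(y_z,w_z)$.

Let $(x,v)\in\mathcal W'$ correspond to $z$ and be $\sigma$-related to $(y_z,w_z)$. The pairs $(x,-v)$ and $(y_z,-w_z)$ lie in the graph of $\nabla p_z$, so they are $1/(2\lambda)$-related. Adding the two inequalities gives
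$$\Big(\sigma+\frac1{2\lambda}\Big)d(x,y_z)^2\le0.$$
Hence $(x,v)=(y_z,w_z)\in G$. $\square$

Now assume (b) and let $s'<s$. At $y=x$ the Hessian of $q^s_{x,v}$ is $s$ times the metric. By continuity we can shrink the window so that $q^s_{x,v}$ is $s'$-convex on $X$ for every $(x,v)\in\mathcal W$. Then
$$\widehat f=\sup_{(x,v)\in G}\big\{f(x)+q^s_{x,v}\big\}$$
is lsc, $s'$-convex and at most $f$. For $(x,v)\in G$ we have $\widehat f(x)=f(x)$ and $v\in\partial\widehat f(x)$. Since $\operatorname{gph}\partial\widehat f$ is $s'$-monotone, Lemma 2 with $\sigma=s'$ shows that it coincides with $G$ in a smaller neighborhood. This proves variational $s'$-convexity.

**From (b) to (a) in nonpositive curvature.** The supremum just used need not be $s$-convex, so a different construction is required. It will produce a continuous $\widehat f$.

First we reduce to $\bar v=0$ and $f(\bar x)=0$. The parallel field is locally the gradient of a function $\ell$ with zero Hessian and $\ell(\bar x)=f(\bar x)$. This function is affine along geodesics, so $f-\ell$ satisfies (b) for the subgradient $0$. Suppose a continuous $\varphi$ satisfies (1.3) for $f-\ell$ with truncation level $\rho'$. Then $\varphi+\ell$ satisfies (1.3) for $f$ with truncation level $f(\bar x)+\rho'/2$. For this, translate $\mathcal W$ by $\nabla\ell$, and shrink $X$ so that $\ell$ and $\varphi+\ell$ stay within $\rho'/2$ of $f(\bar x)$.

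So let (1.1) hold with $\bar v=0$ and $f(\bar x)=0$, on a ball $X$ where (2.1) is valid. Choose $L>0$ and then $a>0$ such that $C=\operatorname{cl}B(\bar x,a)\subset X$, the ball $X'=B(\bar x,a/4)$ is convex, and
$$\{(x,v)\mid x\in C,\ |v|<2L\}\subset\mathcal W,\qquad16|s|a\le L,\qquad La\le\rho.$$
Define $\Psi(t)=Lt+\frac s2t^2$ on $I=[-8a,8a]$, and extend it affinely on each side to a $\mathcal C^1$ function on $\mathbb R$. Then $L/2\le\Psi'\le3L/2$ and $\Psi(I)\supset[-4La,4La]$. Moreover
$$\Psi'(t)^2=L^2+2s\Psi(t)\quad\text{for }t\in I. \tag{2.4}$$
Let $\Phi=\Psi^{-1}$, with $\Phi(\infty)=\infty$, and put
$$F=\Phi\circ f,\qquad E(z)=\min_{y\in C}\{F(y)+d(y,z)\},\qquad\widehat f=\Psi\circ E.$$
The function $E$ is $1$-Lipschitz, and $\widehat f\le f$ on $C$. Growth at $(\bar x,0)$ gives $F\ge-a/4$ on $C$. For $z\in X'$ and any minimizer $y$ in the definition of $E(z)$, it follows that
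$$-\frac a4\le F(y)\le E(z)<\frac a4,\qquad y\in\operatorname{int}C,\qquad f(y)\le\widehat f(z)<\rho':=\Psi(a/4)<\rho. \tag{2.5}$$

The reason for using $\Psi$ is the following implication. For $x\in C$, $|t|\le a/4$ and $|v|\le\Psi'(t)$,
$$\Psi(t)+q^s_{x,v}\le f\text{ on }C\quad\Longrightarrow\quad\Psi(t)+q^s_{x,v}\le\widehat f\text{ on }C. \tag{2.6}$$
To prove it, let $P(\xi)=\Psi(t)+\langle v,\xi\rangle+\frac s2|\xi|^2$ for $|\xi|\le2a$. Our constants give $|P|\le4La$, and
$$|\nabla P|^2-2sP=|v|^2-2s\Psi(t)\le L^2.$$
By (2.4), $|\nabla P|\le\Psi'(\Phi(P))$, so $\Phi\circ P$ is $1$-Lipschitz. By (2.1), $\Phi\circ P\circ\log_x$ is $1$-Lipschitz on $C$. A $1$-Lipschitz minorant of $F$ on $C$ is also a minorant of $E$, and (2.6) follows.

Next we show that $\widehat f$ has an $s$-support at every point $z\in X'$ where it is differentiable. Let $y$ be a minimizer for $E(z)$.

If $y=z$, then $\widehat f(z)=f(z)$, so $v=\nabla\widehat f(z)$ belongs to $\widehat\partial f(z)$. Also $|v|\le\Psi'(E(z))<2L$. Thus $(z,v)\in G$, and (1.1) and (2.6) make $v$ an $s$-support of $\widehat f$.

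If $y\ne z$, let $\gamma:[0,\delta]\to X$ be the unit-speed geodesic from $y$ to $z$, and put $t_0=F(y)$. Minimality gives $\gamma'(0)\in\widehat\partial F(y)$. Hence $(y,\Psi'(t_0)\gamma'(0))\in G$ by (2.5). For $0\le\sigma\le\delta$ define
$$Q_\sigma=\Psi(t_0+\sigma)+q^s_{\gamma(\sigma),\,\Psi'(t_0+\sigma)\gamma'(\sigma)}.$$
Then $Q_0\le f$ on $X$ by (1.1). Fix $y'\in X$ and put $k(\sigma)=\frac12d(\gamma(\sigma),y')^2$. We have
$$Q_\sigma(y')=\Psi(t_0+\sigma)-\Psi'(t_0+\sigma)k'(\sigma)+sk(\sigma).$$
Since $\Psi''=s$ on the range in question, (2.1) gives
$$\frac d{d\sigma}Q_\sigma(y')=\Psi'(t_0+\sigma)\big(1-k''(\sigma)\big)\le0.$$
Therefore $Q_\delta\le f$. As $t_0+\delta=E(z)$, implication (2.6) gives $Q_\delta\le\widehat f$ on $C$, with equality at $z$. This is the required $s$-support, and so $\widehat f$ is $s$-convex on $X'$.

It remains to verify (1.3) for $\mathcal W'=\{(x,v)\in TX'\mid|v|<L/2\}$ and $\rho'$. If $(x,v)$ is in this localization of $\partial f$, then (1.1) and (2.6) with $t=F(x)$ give
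$$f(x)+q^s_{x,v}\le\widehat f\le f.$$
Hence $\widehat f(x)=f(x)$ and $v\in\partial\widehat f(x)$.

Conversely, let $(x,v)\in\mathcal W'\cap\operatorname{gph}\partial\widehat f$, so that $v$ is an $s$-support of $\widehat f$. If a minimizer $y$ for $E(x)$ differed from $x$, then $\widehat f$ would decrease from $x$ toward $y$ at rate at least $L/2>|v|$, which is impossible. Thus $f(x)=\widehat f(x)<\rho'$, and $v\in\widehat\partial f(x)$ because $\widehat f\le f$. This completes the proof of Theorem 1. $\square$

The Corollary follows from Theorems 1 and 2. The zero vector always extends to a parallel field, every vector does so locally on a flat manifold, and the identity $R(v,e)e=0$ for all $v$ and $e$ forces flatness.

**Proof of Theorem 3.** Write $\|x\|=d(x,\bar x)$, and say "related" for "$0$-related". Let $G$ be the set (1.4), and let $G_r$ be its part over $X=B(\bar x,r)$. For $\mu/a<L\le b$ put
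$$f_L(z)=\inf_{\|y\|<a}\{f(y)+L\,d(y,z)\},\qquad X_L=B\Big(\bar x,\min\Big\{\frac{aL-\mu}{2L},\frac\rho b\Big\}\Big).$$
As $L\uparrow b$, the balls $X_L$ increase to $X_b=X$, and $f_L\to f_b=\widehat f$ uniformly on $X$. Each $f_L$ is $L$-Lipschitz and at most $f$ on $B(\bar x,a)$.

For $z\in X_L$ we have $f_L(z)\le L\|z\|<\rho$. Any competitor $y$ with $f(y)+L\,d(y,z)\le L\|z\|$ satisfies
$$\|y\|\le2\|z\|+\mu/L<a.$$
So the infimum is attained, at a point where $f<\rho$. If a minimizer $y$ differs from $z$, then $f_L$ decreases from $z$ toward $y$ at rate $L$. Consequently
$$x\in X_L,\ v\in\widehat\partial f_L(x),\ |v|<L\quad\Longrightarrow\quad f_L(x)=f(x)\text{ and }(x,v)\in G_r. \tag{2.7}$$

Fix $L<b$. To each *gradient pair* $(z,\nabla f_L(z))$ with $z\in X_L$ we assign a *source* in $G$, whose vector has norm at most $L$. Choose a minimizer $y$ for $f_L(z)$.

- If $y=z$, the gradient pair belongs to $G$ and is its own source.
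- If $y\ne z$, let $\gamma:[0,\delta]\to M$ be the unit-speed geodesic from $y$ to $z$. Minimality puts $(y,L\gamma'(0))$ in $G$, and we take it as the source. The function $f(y)+L\,d(y,\cdot)$ touches $f_L$ from above at $z$, so $\nabla f_L(z)=L\gamma'(\delta)$.

Every source belongs to $G_r$. In the second case, being related to $(\bar x,0)$ means that the convex function $\|\gamma(\sigma)\|^2$ has nonnegative derivative at $0$, and so $\|y\|\le\|z\|$.

We claim that a pair $(x,v)$ with $|v|\le L$ that is related to a source is also related to its gradient pair. Only the second case needs proof. With $k(\sigma)=\frac12d(\gamma(\sigma),x)^2$, the pair $(x,v)$ is related to $(\gamma(\sigma),L\gamma'(\sigma))$ exactly when
$$m(\sigma):=-Lk'(\sigma)+\langle v,\log_x\gamma(\sigma)\rangle\le0.$$
By (2.1), $m'\le-L+|v|\le0$, which proves the claim.

Suppose now that $x\in X_L$, $|v|\le L$, and $(x,v)$ is related to every source. It is then related to every gradient pair. On the star-shaped open set $\log_xX_L$, the locally Lipschitz function $g=f_L\circ\exp_x$ therefore satisfies $\langle\nabla g(\xi)-v,\xi\rangle\ge0$ almost everywhere. Integrating along almost every ray and using continuity gives
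$$f_L(z)\ge f_L(x)+\langle v,\log_xz\rangle\quad\text{for all }z\in X_L. \tag{2.8}$$

Any two sources are related, since they belong to $G$. By the claim, every gradient pair is related to every source. Thus (2.8) holds at all gradient pairs, and $f_L$ is convex on $X_L$. Letting $L\uparrow b$ shows that $\widehat f$ is convex on $X$.

Let $(x,v)\in\mathcal W$ be related to every element of $G_r$. For all $L$ close to $b$ we have $x\in X_L$ and $|v|<L$, so (2.8) and (2.7) apply. They show that $(x,v)\in G_r$, which is the asserted maximality. In the limit they also give
$$\widehat f(x)=f(x),\qquad \widehat f\ge f(x)+q^0_{x,v}\ \text{ on }X.$$
This applies in particular to every $(x,v)\in G_r$. Hence (b) holds, the subgradient $0$ is regular, and $G_r\subset\operatorname{gph}\partial\widehat f$. The reverse inclusion in $\mathcal W$ is (2.7) with $L=b$. This proves (a), (b) and (c).

To see that $r$ cannot be increased, take
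$$f(x)=\min\{b\|x\|,\ b(a-\|x\|)-\mu,\ \rho\}.$$
Then $f(\bar x)=0$ and $f\ge-\mu$ on $B(\bar x,a)$. Near any $x\ne\bar x$ with $f(x)<\rho$, the function $f$ is the minimum of two smooth functions whose gradients have norm $b$. All its subgradients there have norm $b$. So (1.4) equals $\{\bar x\}\times\{|v|<b\}$, which is $0$-monotone.

If $\|y\|>r$, then $f(y)<b\|y\|$. Thus (1.1) fails at $y$ for the pair $(\bar x,v)$ when $v$ points toward $y$ and $|v|$ is close to $b$. Properties (b) and (a) therefore fail on every larger ball. $\square$

## References

[1] Azagra, D., and Ferrera, J., "Inf-convolution and regularization of convex functions on Riemannian manifolds of nonpositive curvature," *Revista Matemática Complutense* **19** (2006), 323–345.

[2] Correa, R., Jofré, A., and Thibault, L., "Subdifferential monotonicity as characterization of convex functions," *Numerical Functional Analysis and Optimization* **15** (1994), 531–535.

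[3] Hosseini, S., and Pouryayevali, M.R., "On the metric projection onto prox-regular subsets of Riemannian manifolds," *Proceedings Amer. Math. Soc.* **141** (2013), 233–244.

[4] Khanh, P.D., Khoa, V.V.H., Mordukhovich, B.S., and Phat, V.T., "Variational and strong variational convexity in infinite-dimensional variational analysis," arXiv:2309.13779 (2023).

[5] Lytchak, A., and Petrunin, A., "About every convex set in any generic Riemannian manifold," arXiv:2103.15189 (2021).

[6] Petersen, P., *Riemannian Geometry*, third edition, Springer, 2016.

[7] Phat, V.T., and Rockafellar, R.T., "Convexity characterizations of functions and sets via variational modulus of convexity," arXiv:2611.39392 (2026).

[8] Poliquin, R.A., and Rockafellar, R.T., "Prox-regular functions in variational analysis," *Transactions Amer. Math. Soc.* **348** (1996), 1805–1838.

[9] Rockafellar, R.T., "Variational convexity and the local monotonicity of subgradient mappings," *Vietnam Journal of Mathematics* **47** (2019), 547–561.

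[10] Rockafellar, R.T., "Variational convexity and prox-regularity," version of 18 March 2024.

[11] Rockafellar, R.T., and Wets, R.J-B, *Variational Analysis*, Springer-Verlag, 1997.

[12] Shi, Z., and Chao, M., "Tilt stability on Riemannian manifolds with application to convergence analysis of generalized Riemannian Newton method," Optimization Online (2026).

[13] Zagrodny, D., "Approximate mean value theorem for upper subderivatives," *Nonlinear Analysis* **12** (1988), 1413–1428.

[14] Zhou, Y., Ding, C., and Zhang, Y., "Strong variational sufficiency of nonsmooth optimization problems on Riemannian manifolds," arXiv:2308.06793 (2023).
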